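# Nearest Neighbor Variance Characterizes a Quantitative CW Complex Hypothesis

Claude

*Autonomous unpublished manuscript*

## Abstract

The CW complex hypothesis (Wang & Wang, 2024) proposes that data lie on finitely many smooth cells of different dimensions. It is supported by a nearest neighbor indicator $I_k$, which is close to 1 on manifolds and larger on images. We prove converses for every distribution on $\mathbb R^D$ whose pairwise distances have finite moments of some positive and some negative order. First, $\limsup I_k\ge1$ as the sample grows, and equality forces the distribution to be asymptotically flat, with a single integer dimension. Second, we introduce a companion statistic $J_k$, for which $k=3$ neighbors suffice. It decays polynomially in the sample size if and only if, for every small $\varepsilon$, the distribution is within total variation distance $\varepsilon$ of a finite complex of $C^{1,\alpha}$ cells whose complexity is polynomial in $1/\varepsilon$. No dimension, density bound or smoothness is assumed in advance. The results concern population statistics for independent noiseless samples in a fixed ambient dimension.

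## 1. Introduction

According to the manifold hypothesis (Bengio et al., 2013), high-dimensional data concentrate on a submanifold of low dimension. Experiments on images have led to two relaxations. The union of manifolds hypothesis (Brown et al., 2023) lets the dimension change between connected components. The CW complex hypothesis (Wang & Wang, 2024) lets it change inside a component, with the mass carried by finitely many smooth cells.

On natural images, the evidence for the last hypothesis comes from the manifold indicator $I_k$. This is a normalized variance of the local estimates of inverse dimension from (Levina & Bickel, 2004). Wang and Wang show that $I_k\approx1$ on a manifold and observe much larger values on images. They distinguish two properties of a manifold, constant dimension and flat local geometry. They test the first, retain the second, and leave its validation open.

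Two questions remain. Can a distribution that is nothing like a manifold have $I_k\approx1$? When $I_k$ is large, how can one tell a mixture of smooth cells from something rougher, such as a fractal?

We answer both in the large sample limit, using statistics that see no angles and fit no planes. Our only standing assumption on the distribution is the moment condition (1). The results are as follows.

1. Proposition 2.2 splits $I_k-1$ exactly, at every sample size, into a variance between points, a new nonnegative indicator $J_k$, and a telescoping term.

2. Theorem 2.3 shows that a small value of $J_k$ at one large sample size forces near flatness and nearly integer dimension at most points, provided the local dimension estimates are mostly bounded above and below.

3. Theorem 2.4 shows that manifolds are extremal. One always has $\limsup I_k\ge1$, and equality forces asymptotic flatness in a single integer dimension.

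4. Theorem 3.3, our main result, shows that polynomial decay of $J_k$ is *equivalent* to a quantitative form of the CW complex hypothesis. The cells, their integer dimensions and their smoothness are all conclusions.

5. Section 4 computes the limit of $I_k$ under this hypothesis and characterizes the case of a single dimension.

**Comparison with past literature** Laws of nearest neighbor ratios have been derived for data assumed to lie on a manifold (Levina & Bickel, 2004; Penrose & Yukich, 2013; Denti et al., 2022; Ong et al., 2026). Guarantees for stratified learning likewise assume the strata (Aamari & Berenfeld, 2024; Martinez et al., 2026). The procedures of (Fefferman et al., 2016; Choi, 2026) allow general distributions. They use fitted geometry to certify proximity to a manifold at a chosen tolerance, which does not determine whether the data lie on one.

The closest mathematical results are in geometric measure theory. Existence of a positive finite density forces integer dimension (Marstrand, 1964) and rectifiability (Preiss, 1987). Square function versions assume a given integer dimension and two-sided density bounds (Tolsa & Toro, 2015; Chousionis et al., 2016). Hölder control of ball masses gives $C^{1,\alpha}$ regularity off a null set (David et al., 2001; Preiss et al., 2009), when it holds locally uniformly at every point of the support and for a given integer dimension.

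Our input is one averaged number per sample size. It permits exceptional sets at every scale, an unknown real exponent that varies with the point, and measures that are not doubling. We use the theorems of Marstrand and Preiss on uniform measures as tools, and credit other borrowed arguments where they occur.

## 2. What the manifold indicator measures

### 2.1. An exact decomposition

Call a probability measure $\mu$ on $\mathbb R^D$ **admissible** if, for independent $X,X'\sim\mu$ and some $\eta>0$,
$$\mathbb E\big(|X-X'|^{\eta}+|X-X'|^{-\eta}\big)<\infty.\tag{1}$$
This excludes atoms, at which distance ratios are undefined. It allows standard fractals such as the Cantor measure.

Fix $k\ge3$ throughout. Draw $X\sim\mu$ and an independent sample of $n$ points, and let $T_j$ be the distance from $X$ to its $j$-th nearest neighbor in the sample. Put
$$\hat m=\frac1{k-1}\sum_{j<k}\log\frac{T_k}{T_j},\qquad \hat q=\frac1{(k-1)(k-2)}\sum_{\substack{i,j<k\\ i\ne j}}\log\frac{T_k}{T_i}\log\frac{T_k}{T_j}.$$
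Let $\hat m'$ be computed like $\hat m$, at the same $X$, from a second independent sample of $n$ points.

**Definition 2.1.** *With $m(n)=\mathbb E\hat m>0$, the* **manifold indicator** *and the* **CW indicator** *are*
$$I_k(n)=\frac{(k-1)\operatorname{Var}\hat m}{m(n)^2},\qquad J_k(n)=\mathbb E(\hat q-\hat m\hat m').$$
*We also write $d_n(x)=1/\mathbb E(\hat m\mid X=x)$ and $H(n)=\operatorname{Var}(1/d_n(X))$.*

Thus $I_k(n)$ is the population version of the indicator in (Wang & Wang, 2024). Both indicators are observable. By (4) below, averaging $N$ independent copies estimates $\mathbb E\hat m$, $\mathbb E\hat m^2$ and $J_k(n)$ with standard error $O(N^{-1/2}\log^2n)$.

**Proposition 2.2.** *Let $\mu$ be admissible. Then $J_k(n)\ge0$, and there is a sequence $W(n)\ge0$ such that, for all $n>k$,*
$$\big(I_k(n)-1\big)m(n)^2=kH(n)+kJ_k(n)+n\big(W(n)-W(n-1)\big).\tag{2}$$

The term $H$ measures how the estimated dimension varies between points, which is what $I_k$ was designed to detect. The proof in Appendix A.1 shows that $J_k$ measures how it varies between scales at a single point. The last term telescopes after division by $n$.

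### 2.2. Small variance forces flatness

For $0<p<1$, define the radius and the magnified measure at mass level $p$ by
$$R_x(p)=\min\{r:\mu(B(x,r))\ge p\},\qquad \mu_{x,p}(E)=\mu(x+R_x(p)E)/p.$$
Let $\mathcal F_d$ consist of the Lebesgue measures on $d$-dimensional linear subspaces, normalized to give the unit ball mass 1. Fix a metric $\operatorname{dist}$ for vague convergence of Radon measures.

**Theorem 2.3.** *Given $D$, $k$, $K\ge1$ and $\varepsilon>0$, there is $\tau>0$ with the following property. Suppose $\mu$ is admissible, $n\ge1/\tau$, and*
$$J_k(n)\le\tau,\qquad \mu\{x:d_n(x)\notin[1/K,K]\}\le\tau.$$
*Then every $x$ outside a set of measure at most $\varepsilon$ has an integer $d\in[1,D]$ with*
$$|d_n(x)-d|\le\varepsilon,\qquad \operatorname{dist}(\mu_{x,1/n},\mathcal F_d)\le\varepsilon.$$

Combining this with (2) gives a converse to Proposition 2.2 of (Wang & Wang, 2024).

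**Theorem 2.4.** *Every admissible $\mu$ satisfies $\limsup_n I_k(n)\ge1$. The following are equivalent:*

*(i) $\limsup_n I_k(n)\le1$;*

*(ii) $I_k(n)\to1$;*

*(iii) the variables $\hat m^2$ are uniformly integrable in $n$, and for some integer $d$ we have $\operatorname{dist}(\mu_{X,1/n},\mathcal F_d)\to0$ in probability.*

*In this case $m(n)\to1/d$.*

Appendices A.2–A.4 contain the proofs. The limit 1 therefore certifies flat local geometry as well as constant dimension. A larger value does not certify varying dimension. For instance, the Cantor measure has the same local dimension throughout its support, yet Theorem 2.4 gives $\limsup I_k>1$ for it. This is why $J_k$ is needed.

## 3. Criterion for the CW complex hypothesis

### 3.1. A quantitative hypothesis

The original hypothesis allows an unspecified small perturbation. Every distribution is weakly close to one on a finite complex, so a characterization must specify the perturbation. We measure it in total variation, so that most data lie exactly on the cells, and compare it with the complexity of the complex.

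**Definition 3.1.** *Let $0<\alpha\le1$ and $M\ge1$. An* **$(\alpha,M)$-cell** *of dimension $d\in\{1,\dots,D\}$ is a measure $\phi_*(f\,dv|_P)$, where:*

*(i) $P$ is a convex polytope with nonempty interior in the unit ball of $\mathbb R^d$;*

*(ii) $\phi:P\to\mathbb R^D$ is $C^1$ and $M^{-1}|v-w|\le|\phi(v)-\phi(w)|\le M|v-w|$;*

*(iii) $0\le f\le M$, and $f$ and $D\phi$ are $\alpha$-Hölder with constant $M$.*

*An* **$(\alpha,M)$-complex** *is a sum of at most $M$ such cells, of any dimensions, whose images $\phi(P)$ are at least $1/M$ apart.*

**Hypothesis 3.2** (Quantitative CW complex hypothesis)**.** *There is $\alpha\in(0,1]$ such that, for every large $M$, some $(\alpha,M)$-complex $\sigma_M$ satisfies $\|\mu-\sigma_M\|_{\rm TV}\le M^{-\alpha}$.*

The separation requirement does not prevent the cells of $\mu$ from being glued together. Embed a finite simplicial complex by a bi-Lipschitz map that is $C^{1,\alpha}$ on each closed simplex, and put Hölder densities on the simplices of positive dimension. Shrinking every simplex about its barycenter by the factor $1-\varepsilon$ loses mass $O(\varepsilon)$ and separates the simplices by a multiple of $\varepsilon$. Hence these "manifolds with skeletons" satisfy Hypothesis 3.2.

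### 3.2. The characterization

**Theorem 3.3.** *Let $\mu$ be admissible and $k\ge3$. Then $\mu$ satisfies Hypothesis 3.2 if and only if*
$$J_k(n)=O(n^{-c})\quad\text{for some }c>0.$$

The proof is in Appendix B. In the harder direction, decay of $J_k$ first gives power laws for the masses of balls around most points. The argument behind Theorem 2.3 makes the exponents integers and gives approximate flatness. A moment computation then finds one scale at which the error in flatness is polynomially small.

The main difficulty is to pass from that scale to all smaller ones despite the exceptional sets. We do this by showing that the projection of $\mu$ onto the approximating plane is close to Lebesgue measure in total variation. This leaves no room for the data to tilt, and Whitney's extension theorem then produces the cells.

## 4. Consequences for the manifold indicator

Write $d(x)=\lim_{r\to0}\log\mu(B(x,r))/\log r$ when the limit exists. Both corollaries are proved in Appendix C.

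**Corollary 4.1.** *If $\mu$ is admissible and $J_k$ decays polynomially, then $d(x)$ exists and is an integer almost everywhere. Moreover, for some $c>0$,*
$$I_k(n)=1+k\,\frac{\operatorname{Var}(1/d(X))}{\big(\mathbb E(1/d(X))\big)^2}+O(n^{-c}).$$

Once $J_k$ decays polynomially, the excess of $I_k$ thus measures exactly the variation of dimension. As an illustration, Table 1 evaluates the formula for the two synthetic datasets of (Wang & Wang, 2024), using their reported proportions of one-dimensional points and taking the rest to be two-dimensional.

*Table 1.* Limit from Corollary 4.1, with the reported value in parentheses.

| Mass of dimension 1 | $I_{20}$ | $I_{50}$ | $I_{100}$ |
|---|---|---|---|
| 27% | 3.44 (3.55) | 7.11 (8.55) | 13.2 (17.25) |
| 16.8% | 3.05 (2.47) | 6.12 (5.68) | 11.2 (11.4) |

**Corollary 4.2.** *An admissible $\mu$ satisfies Hypothesis 3.2 with all cells of one fixed dimension if and only if, for some $c>0$ and some real $m_\infty$,*
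$$I_k(n)\le1+O(n^{-c})\quad\text{and}\quad m(n)=m_\infty+O(n^{-c}).$$

## 5. Conclusions, limitations and future directions

Among admissible distributions, the limit $I_k=1$ is extremal and rigid, and the quantitative CW complex hypothesis is equivalent to polynomial decay of one nearest neighbor statistic.

The threshold in Theorem 2.3 comes from compactness and depends on $D$. Our results therefore do not settle the hypothesis for any image dataset at present sample sizes. Explicit thresholds and a treatment of observation noise are natural next steps.

Hypothesis 3.2 is one specific way to quantify the original hypothesis. Its cells are $C^{1,\alpha}$ rather than $C^\infty$, it gives no mass to vertices, and it can fail for smooth cells that are tangent to infinite order. It also does not record how cells are attached, since cutting them apart costs arbitrarily little mass.

## Impact Statement

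This work is theoretical and uses no new data. We foresee no direct societal risks.

## A. Supplemental materials for Section 2

Balls are closed unless stated otherwise, planes are linear subspaces, and $\|\cdot\|$ denotes total variation. Implied constants may depend on $D$, $k$ and $\mu$, except in A.2 and A.3, where they do not depend on $\mu$.

### A.1. Proof of Proposition 2.2

The function $\Psi(x)=\mathbb E|x-X'|^{-\eta}$ is $\mu$-integrable. Differentiation of measures and Markov's inequality give, for almost every $x$, a constant $c_x>0$ with
$$c_xr^D\le\mu(B(x,r))\le\Psi(x)r^\eta\qquad(r\le1).\tag{3}$$
If $\Lambda$ is the largest absolute log-distance among $2n+1$ samples, then $\mathbb Ee^{\eta\Lambda}\lesssim n^2$. Hence
$$\mathbb E\log^4(T_k/T_1)\lesssim\log^4n.\tag{4}$$

Write $T_j=R_X(U_j)$, where $U_1<\dots<U_n$ are uniform order statistics independent of $X$. Define
$$g_x=\log R_x,\qquad \bar g_x(p)=\frac1p\int_0^pg_x,\qquad a_x=g_x-\bar g_x,\qquad v_x(p)=\frac1p\int_0^pg_x^2-\bar g_x(p)^2.$$
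Almost everywhere, $p\bar g_x'=a_x$ and $(pv_x)'=g_x^2-\bar g_x^2-2\bar g_xa_x=a_x^2$. Since $pv_x\to0$ as $p\to0$,
$$v_x(p)=\frac1p\int_0^pa_x^2.\tag{5}$$
This is the classical relation between the variance and the mean of residual life; see (Hall & Wellner, 1981).

Given $(X,U_k)$, the unordered variables $U_1,\dots,U_{k-1}$ are independent and uniform on $(0,U_k)$. The corresponding log-ratios are independent, with mean $a_X(U_k)$ and variance $v_X(U_k)$. In particular $\mathbb E(\hat q\mid X,U_k)=a_X(U_k)^2$, so
$$J_k(n)=\mathbb E\operatorname{Var}\big(a_X(U_k)\mid X\big)\ge0.\tag{6}$$
Set $V(n)=\operatorname{Var}a_X(U_k)=H(n)+J_k(n)$ and $W(n)=\mathbb Ev_X(U_k)$. The law of total variance gives
$$I_km^2=(k-1)V+W.\tag{7}$$

Let $q_j(n)=\mathbb Ea_X(U_j)^2$. By (5), $W=\frac1{k-1}\sum_{j<k}q_j$. Deleting one of the $n$ points at random shows that
$$nq_j(n-1)=(n-j)q_j(n)+jq_{j+1}(n).$$
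Summing over $j<k$ and writing $\Delta W=W(n)-W(n-1)$, we obtain
$$n\Delta W=W-q_k=W-V-m^2.\tag{8}$$
Equations (7) and (8) give (2). □

**Lemma A.1.** *(a) $m(n)^2\le4(k-1)W(n)$ for $n>k$.*

*(b) $V(N)+(m(N)-m(n))^2\le3^kV(n)$ for large $n$ and $n\le N\le2n$.*

*(c) $\limsup m(n)\ge1/D$ and $\liminf m(n)\le1/\eta$.*

*Proof.* (a) The density of $U_k$ relative to that of $U_{k-1}$ is $\frac{(n-k+1)p}{(k-1)(1-p)}$. Its second moment under the law of $U_{k-1}$ is $\frac{k(n-k+1)}{(k-1)(n-k)}\le4$. Cauchy–Schwarz gives $m^2\le4q_{k-1}\le4(k-1)W$.

(b) The density of $U_k$ for sample size $N$ is at most $\binom Nk/\binom nk\le3^k$ times that for size $n$. Apply this to $(a_X(U_k)-m(n))^2$.

(c) Let $\ell(n)=\frac1{k-1}\sum_{j<k}\mathbb E\log T_j$. The recurrence above, with $g$ in place of $a^2$, gives $n\Delta\ell=-m$. Thus $\sum_{k<n\le N}m(n)/n=\ell(k)-\ell(N)$.

Jensen's inequality and $\mathbb ET_1^{-\eta}\lesssim N$ give $\ell(N)\ge-\eta^{-1}\log N-O(1)$. By (3), $\log T_k\le-(1/D-\varepsilon)\log N$ with probability tending to 1, for each $\varepsilon>0$. Also $\mathbb E\log^+T_k$ is nonincreasing in $N$. Hence $\limsup\ell(N)/\log N\le-1/D$, and (c) follows. □

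### A.2. Flatness from the masses of balls

Let $\mathcal U_s$, $s>0$, be the set of Radon measures $\nu$ on $\mathbb R^D$ with $0\in\operatorname{supp}\nu$ and $\nu(B(z,t))=t^s$ for all $z\in\operatorname{supp}\nu$ and $t>0$. Write $\nu_{z,t}(E)=t^{-s}\nu(z+tE)$. We use three results from (Marstrand, 1964; Preiss, 1987); see also (De Lellis, 2008) and (Tolsa, 2015, Theorem 2.4). If $\nu\in\mathcal U_s$, then:

- **(U1)** $s$ is an integer $d\le D$.
- **(U2)** For $\nu$-almost every $z$, $\nu_{z,t}$ converges to an element of $\mathcal F_d$ as $t\to0$.
- **(U3)** $\nu_{0,t}$ converges in $\mathcal U_d$ as $t\to\infty$. There is $\tau_0(D)>0$ such that, if the support of the limit in the unit ball lies within $\tau_0$ of a $d$-plane, then $\nu\in\mathcal F_d$.

The sets $\mathcal U_d$ are disjoint and compact, and convergence in them implies local convergence of supports. Put $\mathcal F=\bigcup_d\mathcal F_d$. Then (U3) gives $\varepsilon_0(D)>0$ such that, for $\nu\in\mathcal U_d$,
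$$\limsup_{t\to\infty}\operatorname{dist}(\nu_{0,t},\mathcal F)\le\varepsilon_0\quad\Longrightarrow\quad\nu\in\mathcal F_d.\tag{9}$$

We also use the maximal inequality for finite measures (Mattila, 1995, Chapter 2):
$$\mu\{x:\sigma(B(x,r))>\lambda\mu(B(x,r))\text{ for some }r\}\le C_D\|\sigma\|/\lambda.\tag{10}$$
Let $G^{[\delta]}$ be the set of $x\in G$ such that $\mu(B\setminus G)\le\delta\mu(B)$ for every ball $B$ centered at $x$. By (10), its complement has measure $O(\mu(G^c)/\delta)$.

Call $x$ **$\delta$-regular at level $p$ with exponent $s$** if
$$e^{-\delta}pt^s\le\mu\big(B(x,tR_x(p))\big)\le e^{\delta}pt^s\qquad(\delta\le t\le1/\delta).$$
Call $x$ **$\varepsilon$-flat at level $p$** if $\operatorname{dist}(\mu_{x,p},\mathcal F)\le\varepsilon$.

**Proposition A.2.** *Given $D,K,\varepsilon$, there are $\delta,c,C>0$ with the following property. Let $\mu$ be a probability measure without atoms, and let $\mathcal I\subset(0,1)$ be an interval with maximum $p_0$. Suppose each point $x$ of a Borel set $G$ is $\delta$-regular at all levels in $\mathcal I$, with an exponent $s(x)\in[1/K,K]$. Let $q\in\mathcal I$. Outside a set of measure at most*
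$$C\mu(G^c)+C(q/p_0)^c,$$
*every $x$ lies in $G$ and has an integer $d$ with $|s(x)-d|\le\varepsilon$ and $\operatorname{dist}(\mu_{x,p},\mathcal F_d)\le\varepsilon$ for all $p\in\mathcal I$, $p\le q$.*

*Proof.* We may assume $\varepsilon\le\varepsilon_0$ is small. Put $G'=G^{[\delta]}$. In Steps 1–4 we consider sequences of such data with $\delta\to0$, suppress the index, and pass to subsequences freely. Steps 3 and 4 adapt arguments of (Preiss, 1987; Preiss et al., 2009; Tolsa, 2015) to mass levels and exceptional sets.

*Step 1: nearby points agree.* Suppose $x,y\in G$, $p\in\mathcal I$ and $|x-y|\le L\max(R_x(p),R_y(p))$, with $L$ fixed. We claim that $R_y(p)/R_x(p)\to1$ and $s(x)-s(y)\to0$.

By symmetry and scaling, assume $R_y(p)\le R_x(p)=1$. Let $R,s,s'$ be the limits of $R_y(p),s(x),s(y)$. If $R=0$, then $\mu(B(y,1))/p\to\infty$, although $B(y,1)\subset B(x,L+1)$. So $R>0$, and inclusions of balls give
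$$(t-L)^s\le(t/R)^{s'}\le(t+L)^s\qquad(t>L).$$
Letting $t\to\infty$ gives $s'=s$ and $R=1$.

*Step 2: limits are uniform.* Let $x\in G'$ and $p\in\mathcal I$. The measures $\mu_{x,p}$ are locally bounded, so assume $\mu_{x,p}\to\nu$ and $s(x)\to s$. If $y\in G$ has rescaled position $(y-x)/R_x(p)\to z$, Step 1 gives $\nu(B(z,t))=t^s$ for all $t$. Every $z\in\operatorname{supp}\nu$ is such a limit, because the rescaled mass of $G^c$ tends to zero on bounded sets. So $\nu\in\mathcal U_s$, and $s=d$ is an integer by (U1).

For such $y$, regularity also gives $R_y(t^dp)/R_y(p)\to t$. Hence, locally uniformly in $t>0$,
$$\mu_{y,t^dp}\to\nu_{z,t}.\tag{11}$$

*Step 3: flatness passes to lower levels.* There is $\varepsilon'>0$ such that, if $\delta\le\varepsilon'$ and $x\in G'$ is $\varepsilon'$-flat at a level $p\in\mathcal I$, then $x$ is $\varepsilon$-flat at all levels of $\mathcal I$ up to $p$.

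Otherwise let $\varepsilon'\to0$. Among the failing levels up to $p$, choose $p'$ exceeding half their supremum. If $p/p'$ stays bounded, (11) makes the limit of $\mu_{x,p'}$ flat, a contradiction. If $p/p'\to\infty$, that limit $\nu$ has $\operatorname{dist}(\nu,\mathcal F)\ge\varepsilon$, while $\operatorname{dist}(\nu_{0,t},\mathcal F)\le\varepsilon$ for $t\ge2$. This contradicts (9).

*Step 4: every ball contains a flat part.* There is $\kappa\in(0,1/3)$ with the following property. If $\delta\le\kappa$, $x\in G'$ and $[\kappa p,p]\subset\mathcal I$, then the open ball of radius $R_x(p)$ about $x$ contains a set $S$ such that:

- $\mu(S)\ge\kappa p$;
- every $y\in G$ for which $B(y,R_y(\kappa p))$ meets $S$ is $\varepsilon'$-flat at some level in $[\kappa p,p]$.

Otherwise let $\kappa\to0$ and take $\nu$ from Step 2. By (U2) and continuity, choose $z\in\operatorname{supp}\nu$ with $|z|<1/2$, and $t,u\in(0,1/4)$, such that $\operatorname{dist}(\nu_{z',t},\mathcal F)<\varepsilon'/2$ whenever $|z'-z|\le u$. Let $S$ be the open ball that rescales to the one of radius $u$ about $z$.

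Eventually $\mu(S)\ge\kappa p$, so some $y$ violates the second property. Step 1 applies to $x$ and $y$ with $L=2$, and regularity gives $R_y(\kappa p)/R_y(p)\to0$. Thus the rescaled position of $y$ tends to some $z'$ with $|z'-z|\le u$. Now (11) gives a contradiction.

*Step 5: iteration.* Fix a small $\delta$ and put $p_j=\kappa^jp_0$. Let $E_j$ consist of the points of $G'$ that are $\varepsilon'$-flat at no level in $[p_j,p_0]$. Let $N_j$ be the union of the open balls of radius $R_x(p_j)$ about $x\in E_j$. Then $N_{j+1}\subset N_j$.

The finite Vitali lemma gives disjoint balls from this family whose triples cover half the mass of $N_j$. Each triple has mass at most $3^{K+1}p_j$. If $p_{j+1}\in\mathcal I$, each chosen ball contains a set $S$ from Step 4, which misses $N_{j+1}$. Hence
$$\mu(N_{j+1})\le\big(1-\kappa3^{-K-1}/2\big)\mu(N_j).$$

Take the largest $j$ with $p_j\ge q$. By Step 3, every point of $G'\setminus N_j$ is $\varepsilon$-flat at all levels of $\mathcal I$ up to $q$. By Step 2, for small $\delta$ these magnified measures are also within $\varepsilon$ of $\mathcal U_d$, where $|s(x)-d|\le\varepsilon$. The sets $\mathcal U_d$ are disjoint and compact, so the nearby flat measures have dimension $d$. □

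### A.3. Proof of Theorem 2.3

Consider any sequence of measures and points with $n\to\infty$, such that $A=1/d_n(x)\in[1/K,K]$ and $\mathbb E(a_x(U_k)-A)^2\to0$. On each compact interval, the density of $\log(nU_k)$ is bounded below uniformly in large $n$. So $e(u)=a_x(e^u/n)-A$ tends to zero in $L^2_{\rm loc}$. Since $p\bar g_x'=a_x$,
$$g_x(e^u/n)-\bar g_x(1/n)-A-Au=e(u)+\int_0^ue\ \longrightarrow\ 0\quad\text{in }L^2_{\rm loc}.$$
As $g_x$ is monotone, the convergence is locally uniform. Thus $t^{-A}R_x(t/n)/R_x(1/n)\to1$ locally uniformly in $t>0$.

Recall that $R_x(p)\le r$ if and only if $\mu(B(x,r))\ge p$. It follows that, for any fixed $\delta$ and $L$, the point $x$ is eventually $\delta$-regular with exponent $d_n(x)$ at all levels in $[1/n,L/n]$.

Take $\delta,c,C$ from Proposition A.2, and $L$ with $CL^{-c}\le\varepsilon/2$. Put
$$G=\{x:d_n(x)\in[1/K,K],\ \operatorname{Var}a_x(U_k)\le\sqrt\tau\}.$$
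By (6), $\mu(G^c)\le\tau+\sqrt\tau$. For small $\tau$, the preceding argument shows that Proposition A.2 applies with $\mathcal I=[1/n,L/n]$ and $q=1/n$. □

### A.4. Proof of Theorem 2.4

Since $V=H+J_k$, Theorem 2.3 has the following consequence.

(★) If $V\to0$ and $m\to m_\infty\in(0,\infty)$ along a subsequence, then $d=1/m_\infty$ is an integer in $[1,D]$, and $\operatorname{dist}(\mu_{X,1/n},\mathcal F_d)\to0$ in probability along it.

Assume (i). By (7), Lemma A.1(a) and (2),
$$W\asymp m^2,\qquad kV+n\Delta W\le o(m^2).\tag{12}$$

Let $\Sigma=\{d^{-2}:d=1,\dots,D\}$, and let $[w,w']\subset(0,\infty)$ avoid $\Sigma$. We claim that, for some $c>0$, $n\Delta W\le-c$ for all large $n$ with $W(n)\in[w,w']$. Otherwise (12) gives a subsequence of such $n$ with $V\to0$ and $n\Delta W\to0$. Then (8) gives $W-m^2\to0$, contradicting (★).

Equation (8) also gives $W(n)\le\frac n{n-1}W(n-1)$. Together with the claim, this shows that $W$ eventually cannot cross any given $w\in(0,\infty)\setminus\Sigma$ upward. Therefore $W$ converges in $[0,\infty]$. The limit is positive and finite by (12) and Lemma A.1(c). It lies in $\Sigma$, by the claim and the divergence of $\sum1/n$. Say $W\to d^{-2}$.

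Divide the inequality in (12) by $n$ and sum over $N/2\le n\le N$. This shows that the minimum of $V$ over that range tends to zero. By Lemma A.1(b), $V(N)\to0$, and then $m(n)-m(N)\to0$ uniformly over the range. Summing (8) in the same way gives $m(N)^2\to d^{-2}$. Now (7) gives (ii), and (★) gives the flatness in (iii). In particular, $\limsup I_k<1$ is impossible.

It remains to treat uniform integrability. Put
$$\Gamma=\frac1{k-1}\sum_{j<k}\log\frac{U_k}{U_j}.\tag{13}$$
This is the mean of $k-1$ independent standard exponentials, and is independent of $(X,U_k)$. Flatness in probability gives $R_X(t/n)/R_X(1/n)\to t^{1/d}$ locally uniformly in probability, so $\hat m\to\Gamma/d$ in law.

Under (i), we have shown that $\mathbb E\hat m^2\to\frac k{(k-1)d^2}=\mathbb E(\Gamma/d)^2$, which gives uniform integrability. Conversely, under (iii) the first two moments of $\hat m$ converge to those of $\Gamma/d$, which gives (ii) and hence (i). □

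## B. Supplemental materials for Section 3

This appendix proves Theorem 3.3. Unnumbered constants $c,C>0$ may change from line to line.

### B.1. The hypothesis implies decay

Let $\sigma=\sigma_M$. Call a point $x=\phi(v)$ of a cell *inner* if $v$ is at least $M^{-3}$ from $\partial P$ and $f(v)\ge M^{-2}$. The other points have $\sigma$-mass $O(1/M)$.

Let $x$ be inner and $r\le M^{-C}$, with $C$ large in terms of $\alpha$. Then $B(x,r)$ meets no other cell, and its preimage lies in $B(v,Mr)\subset P$. On that ball, $\phi$ differs from its linearization by at most $r/M$, and $f$ differs from $f(v)$ by at most $f(v)/M$. Comparing the preimage with ellipsoids gives
$$\sigma(B(x,r))=(1+O(1/M))\,\theta r^d,$$
where $d$ is the dimension of the cell and $\theta=\theta(x)\gtrsim M^{-D-2}$.

Apply (10), with $\sigma$ as the base measure, to $|\mu-\sigma|$ and $\lambda=M^{-\alpha/2}$. Outside a set of $\mu$-measure $O(M^{-\alpha/2})$, we get
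$$\mu(B(x,r))=(1+O(M^{-\alpha/2}))\,\theta r^d\qquad(r\le M^{-C}).$$
At these points $d(x)=d$. Letting $M\to\infty$ shows that $d(x)$ is an integer almost everywhere. Inverting gives $g_x(p)=d^{-1}\log(p/\theta)+O(M^{-\alpha/2})$ for $p\le M^{-C'}$, with a constant $C'$.

Choose $M^{C'}=\sqrt n$. Outside an event of probability $O(n^{-c})$, we have $\hat m=\Gamma/d(X)+O(n^{-c})$. On that event use (4) and Cauchy–Schwarz. This yields
$$\mathbb E\big(\hat m-\Gamma/d(X)\big)^2=O(n^{-c}).\tag{14}$$
Conditioning on $(X,U_k)$ and using (6) gives $J_k(n)\le\mathbb E(a_X(U_k)-1/d(X))^2=O(n^{-c})$.

### B.2. Decay implies power laws

For the rest of the appendix, assume $J_k(n)\lesssim n^{-8\beta}$ with $\beta>0$. Put $A_j(x)=1/d_{2^j}(x)$. By (6), for large $j$,
$$\mathbb E\int_{2^{-j-1}}^{2^{-j+1}}\big(a_X(p)-A_j(X)\big)^2\frac{dp}p\lesssim2^{-8\beta j}.$$
Consecutive intervals overlap, so $A_j$ converges in $L^2(\mu)$ to some $A$, with error $O(2^{-4\beta j})$. For a small fixed $p_*$, the function
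$$\Xi(x)^2=\int_0^{p_*}(a_x(p)-A(x))^2p^{-4\beta}\frac{dp}p$$
is therefore integrable. Cauchy–Schwarz gives $\int_0^p|a_x-A|\,dp'/p'\lesssim\Xi p^{2\beta}$.

Since $p\bar g_x'=a_x$ and $g_x=\bar g_x+a_x$, there is a number $b(x)$ such that $e(p)=g_x(p)-A\log p-b$ satisfies
$$\int_{p/3}^{3p}|e(p')|\frac{dp'}{p'}\lesssim\Xi p^{2\beta}\qquad(p\le p_*/3).$$
Average over intervals of logarithmic length $p^\beta$ on either side of $p$. Monotonicity of $g_x$ gives $|e(p)|\lesssim(A+\Xi)p^\beta$. By (3), $s(x):=1/A(x)$ lies in $[\eta,D]$ almost everywhere.

If $p=\mu(B(x,t))$, then $R_x(p)\le t<R_x(p')$ for all $p'>p$. With $\theta=\exp(-bs)$, this gives
$$\big|\log\big(p/(\theta t^s)\big)\big|\lesssim(1+\Xi)p^\beta.$$
Discard null sets and let $G_r=\{1+\Xi+\Psi\le r^{-\gamma}\}$, with $\gamma\in(0,1)$ small in terms of $\beta$ and $\eta$. For $x\in G_r$ and $t\le r$, (3) gives $p\le t^{\eta/2}$. Hence, for all small $r$,
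$$\mu(G_r^c)\lesssim r^\gamma,\qquad\left|\frac{\mu(B(x,t))}{\theta(x)t^{s(x)}}-1\right|\le t^\gamma\quad(x\in G_r,\ t\le r).\tag{15}$$

### B.3. Integer dimension and approximate flatness

The points with $\mu(B(x,r))<r^{D+2}$ have mass $O(r^c)$. Indeed, $B(0,r^{-1/D})$ is covered by $O(r^{-D-1})$ sets of diameter $r$, and (1) controls its complement.

Remove these points from $G_r$. Given any tolerance, (15) makes the remaining points regular at all levels $p\le r^{D+3}$ once $r$ is small. Apply Proposition A.2 with $\mathcal I=(0,r^{D+3}]$ and $q=r^{D+4}$. Letting $r\to0$ and then $\varepsilon\to0$ shows that $s(x)=d(x)$ is an integer almost everywhere.

Now fix $\varepsilon=\varepsilon(D)$ small. The same application gives compact sets $Z_r\subset G_r$, with $\mu(Z_r^c)\lesssim r^c$, whose points are $\varepsilon$-flat in dimension $d(x)$ at all levels up to $q$. For a large constant $C_0\ge2$ and $t\le r^{C_0}$, the level $p=\theta(x)t^{d(x)}$ is at most $q$, and $R_x(p)=(1+O(r^\gamma))t$.

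If $x,y\in G_r$ and $|x-y|\le r^2$, apply (15) to $B(x,t-r^2)\subset B(y,t)\subset B(x,t+r^2)$ for $t=r/2$ and $t=r/4$. This gives
$$d(y)=d(x),\qquad\theta(y)=(1+O(r^\gamma))\theta(x).\tag{16}$$

Let $\delta\ge r^\gamma$ be a small positive power of $r$ with $\mu(Z_r^c)\lesssim\delta^2$. Put $Z_r'=Z_r^{[\delta]}$, whose complement has mass $O(\delta)$.

Fix $x\in Z_r'$ and put $d=d(x)$. Move $x$ to the origin, divide lengths by $r^{C_0}$, and divide masses by $\theta(x)r^{C_0d}$. Let $\nu$ and $Z$ be the images of $\mu$ and $Z_r$. With $\psi_t(z)=(1-|z|^2/t^2)_+$, define
$$N_t=\int\psi_t^3\,d\nu,\qquad b_t=\frac1{N_t}\int\psi_t^3\,z\,d\nu,\qquad Q_t=\frac6{t^2N_t}\int\psi_t^2\,zz^\top d\nu.$$
If $\nu(B(0,u))=u^d$ for all $u$, integration by parts gives $\operatorname{tr}Q_t=d$. For a flat measure, $Q_t$ is therefore the orthogonal projection onto its plane.

For $y\in Z\cap B(0,1)$ and $0<t\le1$, we have:

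- **(N1)** $\nu(B(y,t))=(1+O(\delta))t^d$. In particular, $\operatorname{tr}Q_t=d+O(\delta)$.
- **(N2)** There is a $d$-plane $\Pi_{y,t}$ with $\nu(B(y+w,u))\ge u^d/2$ whenever $w\in\Pi_{y,t}$, $|w|\le t$ and $\varepsilon_1t\le u\le t$.
- **(N3)** $\nu(B(0,t)\setminus Z)\lesssim\delta t^d$.
- **(N4)** $Q_t$ is within $\varepsilon_1$ of an orthogonal projection of rank $d$.

Here $\varepsilon_1=\varepsilon_1(D)$ is as small as the next two lemmas require. Properties (N2) and (N4) hold once $\varepsilon$ is small in terms of $\varepsilon_1$, because they hold with room to spare on the compact set $\mathcal F_d$.

### B.4. One very flat scale

The quadratic relation below goes back to (Kowalski & Preiss, 1987; David et al., 2001). The near orthogonality of the vectors $b_t$ across scales is an idea from (Preiss et al., 2009).

**Lemma B.1.** *Let $\lambda=\delta^{1/(D+3)}$. For small $r$, there are $\rho\in[\delta,1]$ and a $d$-plane $\Pi$ such that $Z\cap B(0,\rho)$ lies within $O(\lambda^{1/8}\rho)$ of $\Pi$.*

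*Proof.* For $t\le1/2$, let $F(y)=t^{-d}\int\psi_t(z-y)^4\,d\nu(z)$. By (N1), $F(y)-F(0)=O(\delta)$ on $Z\cap B(0,t)$. The third derivatives of $F$ are $O(t^{-3})$ on $B(0,t)$. Also
$$\nabla F(0)=8N_tt^{-d-2}b_t,\qquad\nabla^2F(0)=8N_tt^{-d-2}(Q_t-\mathrm{Id}),\qquad N_t\asymp t^d.$$
Taylor's formula gives
$$\big|2\langle b_t,y\rangle+\langle Q_ty,y\rangle-|y|^2\big|\lesssim|y|^3/t+\delta t^2\qquad(y\in Z\cap B(0,t)).\tag{17}$$

For $t'\le t$, it follows that $|\langle b_t,y\rangle|\lesssim t'^2+\delta t^2$ on $Z\cap B(0,t')$. Average against $\psi_{t'}^3\,d\nu/N_{t'}$, using (N3) off $Z$, to get
$$|\langle b_t/t,\,b_{t'}/t'\rangle|\lesssim t'/t+\delta t/t'.$$
Thus the $D+1$ vectors $b_t/t$, for $t=\lambda,\dots,\lambda^{D+1}$, have pairwise inner products $O(\lambda)$. They are linearly dependent. Pairing a dependence relation with the vector whose coefficient is largest in modulus shows that $|b_t|\lesssim\lambda^{1/2}t$ for one of these $t$. Fix it and put $\rho=\lambda^{1/4}t$.

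By (N4), $Q_t$ has $d$ eigenvalues $1+\xi_i$ with $|\xi_i|\le\varepsilon_1$, and its other eigenvalues lie in $[0,\varepsilon_1]$. Let $\Pi$ be spanned by the first $d$ eigenvectors. Write $y_i$ for the coordinates along them and $y^\perp$ for the remaining component. By (17),
$$\tfrac12|y^\perp|^2\le\sum_{i\le d}\xi_iy_i^2+O(\lambda^{1/4}\rho^2)\qquad(y\in Z\cap B(0,2\rho)).\tag{18}$$
In particular $|y^\perp|\lesssim\sqrt{\varepsilon_1}\rho$.

By (N2) and (N3), each point of $\Pi_{0,\rho}\cap B(0,\rho)$ is within $\varepsilon_1\rho$ of $Z$. So the $d$-planes $\Pi_{0,\rho}$ and $\Pi$ are $O(\sqrt{\varepsilon_1})$ apart. Hence, for every unit vector $w\in\Pi$, some point of $Z$ is within $O(\sqrt{\varepsilon_1}\rho)$ of $\rho w$.

Let $\zeta=\max(0,-\min_i\xi_i)$. The trace identity in (N1) gives $\xi_i\le d\zeta+O(\delta)$ for all $i$. If $\zeta>0$, apply (18) to the point just found for an eigenvector with $\xi_i=-\zeta$. For small $\varepsilon_1$ this gives $0\le-\zeta/2+O(\lambda^{1/4})$. So all $\xi_i\le O(\lambda^{1/4})$, and (18) proves the lemma. □

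### B.5. From one scale to all smaller scales

Let $L=L(D)\ge4$ be a large integer, chosen below, and require $\varepsilon_1\le1/(3L)$. Rescale lengths and masses again so that $\rho=5L$ and (N1)–(N3) keep their form. Then $Z\cap B(0,5L)$ lies within $h$ of $\Pi$, where $h\asymp\lambda^{1/8}$ and $h\ge\delta$.

Let $\pi$ be the orthogonal projection onto $\Pi$ and put $\bar\nu=\pi_*(\nu|_{B(0,1)})$. Let $\mathcal L$ be Lebesgue measure on the unit disc of $\Pi$, normalized to have mass 1.

**Lemma B.2.** $\|\bar\nu-\mathcal L\|=O(h)$.

*Proof.* Put $E=\pi(Z\cap B(0,5L))$ and $\chi=\pi_*(\nu|_{B(0,5L)\setminus Z})$. By (N3), $\|\chi\|=O(\delta)$. We bound the measure of the set of holes
$$\Omega=\{v\in\Pi:|v|\le1-4Lh\}\setminus E.$$

Let $v\in\Omega$, and let $t\in(0,1]$ be its distance to the compact set $E$, which contains 0. Choose $y\in Z\cap B(0,5L)$ with $|\pi y-v|=t$; then $|y|\le3$. Put $\Pi'=\Pi_{y,Lt}$. For $w\in\Pi'$ with $|w|\le Lt$, the ball $B(y+w,t/3)$ lies in $B(0,5L)$. By (N2) its mass is at least $c_dt^d$, where $c_d=3^{-d}/2$.

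*Case 1: $|\pi w|\ge|w|/L$ for all $w\in\Pi'$.* Then $\pi$ maps $\Pi'$ onto $\Pi$, and one of these balls has its center above $v$. That ball misses $Z$ by the definition of $t$. So $\chi(B(v,3t))\ge c_dt^d$.

*Case 2: some unit vector $w\in\Pi'$ has $|\pi w|<1/L$.* The balls $B(y+jtw,t/3)$, $0\le j\le L$, are disjoint and project into $B(v,3t)$. If $t>h$, the last ball is farther than $h$ from $\Pi$ and misses $Z$, so again $\chi(B(v,3t))\ge c_dt^d$. If $t\le h$, all the balls lie in $B(0,1)$, and for large $L$
$$(\bar\nu-\mathcal L)_+(B(v,3t))\ge(c_dL-3^d)t^d\ge c_dLt^d/2.$$

The maximal inequality now gives, with $C_d$ independent of $L$,
$$\mathcal L(\Omega)\le O(\delta)+\frac{C_d}L\,\|(\bar\nu-\mathcal L)_+\|.\tag{19}$$

If instead $v=\pi y\in E$ and $|v|\le1-4Lh$, then (N1) gives $\bar\nu(B(v,t))\ge\nu(B(y,t))\ge(1-O(\delta))t^d$ for small $t$. So the absolutely continuous part of $\bar\nu$ has density at least $1-O(\delta)$ at almost every such $v$. Therefore $\|(\mathcal L-\bar\nu)_+\|\le\mathcal L(\Omega)+O(h)$.

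Since $\|\bar\nu\|=1+O(\delta)$, the same bound holds for $\|(\bar\nu-\mathcal L)_+\|$. Taking $L\ge2C_d$ in (19) gives $\mathcal L(\Omega)=O(h)$, and the lemma follows. □

Apply (10) with base measure $\bar\nu$. All $y\in B(0,1)$ outside a set of $\nu$-measure $O(\sqrt h)$ satisfy $|\bar\nu-\mathcal L|(B)\le\sqrt h\,\bar\nu(B)$ for every ball $B$ about $\pi y$. For these $y$,
$$|\bar\nu-\mathcal L|(B(\pi y,t))\le2\sqrt h\,t^d\qquad(t>0).\tag{20}$$

Take such a $y$ in $Z\cap B(0,1/4)$, and any $y'\in Z$ with $t=|y-y'|\le1/4$. The open balls of radius $t/2$ about $y$ and $y'$ are disjoint and lie in $B(0,1)$. Their projections overlap in a set containing a disc of radius $u=(t-|\pi(y-y')|)/2$. Estimating the $\bar\nu$-mass of the union of the projections by (N1) and (20) gives
$$2(1-O(\delta))(t/2)^d\le2(t/2)^d-u^d+O(\sqrt h\,t^d).$$
Hence $u\lesssim h^{1/(2d)}t$, and $y'-y$ lies within $O(h^{1/(4d)}t)$ of $\Pi$.

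Return to the original coordinates. Each $x\in Z_r'$ is the center of a ball corresponding to $B(0,1/4)$, whose radius is at least a fixed power of $r$. The exceptional points occupy a fraction $O(\sqrt h)$ of its mass. By Besicovitch's covering theorem, a subfamily of bounded overlap covers $Z_r'$.

We obtain constants $c_1,C_1>0$, with $C_1\ge C_0$, and sets $Y_r\subset Z_r'$ with $\mu(Y_r^c)\lesssim r^{c_1}$. Each $y\in Y_r$ has a $d(y)$-plane $\Pi_r(y)$ such that
$$\operatorname{dist}(y'-y,\Pi_r(y))\le r^{c_1}|y'-y|\qquad(y'\in Z_r,\ |y'-y|\le r^{C_1}).\tag{21}$$

### B.6. Construction of the cells

Let $r$ range over powers of $1/2$, fix a small such $r_0$, and put
$$Y=B(0,1/r_0)\cap\bigcap_{r\le r_0}Y_r.$$
Then $\mu(Y^c)\lesssim r_0^c$. No implied constant below depends on $r_0$.

*Tangent planes.* Let $r\le r_0$, $r'\in\{r,r/2\}$ and $t=(r/2)^{C_1}/3$. Suppose $y,y'\in Y$ and $|y-y'|\le t$. By (16) they have the same dimension $d$. Since $y\in Z_r'\cap Z_{r'}'$, (N2) and (N3) give $z_1,\dots,z_d\in Z_r\cap Z_{r'}$ such that the vectors $(z_i-y)/t$ are within $\varepsilon_1$ of an orthonormal system.

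By (21), these vectors are within $O(r^{c_1})$ of $\Pi_r(y)$. Writing $z_i-y=(z_i-y')-(y-y')$ shows the same for $\Pi_{r'}(y')$. So the two planes are $O(r^{c_1})$ apart.

Taking $y'=y$ shows that $\Pi_r(y)$ converges to a plane $\Pi(y)$, with error $O(r^{c_1})$. For $y'\ne y$, take the smallest $r$ with $|y-y'|\le t$. We conclude that, for some $\alpha\in(0,1)$ and all $y,y'\in Y$ with $|y-y'|\le r_0^{C_1+1}$,
$$\angle(\Pi(y),\Pi(y'))\lesssim|y-y'|^\alpha,\qquad\operatorname{dist}(y'-y,\Pi(y))\lesssim|y-y'|^{1+\alpha}.\tag{22}$$

*Local graphs.* Put $\ell=r_0^{C_1+2}$ and $\tau=\ell^{1+\alpha/2}$. Let $\omega$ be a small positive power of $r_0$ with $\omega\ge\max(\ell^{\alpha/2},r_0^\gamma)$ and $\mu(Y^c)\lesssim\omega^2$. By averaging over translations, choose a grid of half-open cubes of side $\ell$ such that the set $S$ of points within $2\tau$ of its faces has mass $O(\omega)$. The cubes that miss $Y^{[\omega]}$ have total mass $O(\omega)$.

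In each other cube $Q$, choose $y_0\in Y^{[\omega]}$. Let $B\supset Q$ be the open ball of radius $2\sqrt D\ell$ about $y_0$, and put $\Pi=\Pi(y_0)$. By (22), $Y\cap B$ is a graph over a subset of $y_0+\Pi$, and the slopes of the planes $\Pi(y)$ form a $C^{1,\alpha}$ Whitney jet on it.

Whitney's extension theorem (Stein, 1970, Chapter VI) gives $u:\Pi\to\Pi^\perp$, with $u(0)=0$, $Du(0)=0$ and $Du$ of $\alpha$-Hölder constant $O(1)$, such that $Y\cap B$ lies in the image of
$$\phi(v)=y_0+v+u(v),\qquad|v|<2\sqrt D\ell.$$

Let $\sigma_Q$ be the image under $\phi$ of Lebesgue measure on this disc, scaled so that discs of radius $t$ have mass $\theta(y_0)t^d$. By (15), $\|\sigma_Q\|=(1+O(\omega))\mu(B)$. The map $\phi$ is $(1+O(\omega))$-Lipschitz, so (15) and (16) give
$$\limsup_{t\to0}\frac{\mu(B(y,t))}{\sigma_Q(B(y,t))}\le1+O(\omega)\qquad(y\in Y\cap B).$$
Differentiation of measures (Mattila, 1995, Chapter 2) yields $\mu|_{Y\cap B}\le(1+O(\omega))\sigma_Q$. Also $\mu(B\setminus Y)\le\omega\mu(B)$. Comparing total masses, we obtain
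$$\|\mu|_B-\sigma_Q\|=O(\omega\,\mu(B)).\tag{23}$$

*Trimming.* Let $P$ be the convex polytope of $v\in\Pi$ for which $y_0+v$ lies in $Q$ at distance at least $\tau$ from $\partial Q$. Keep the cell $\sigma_Q|_{\phi(P)}$, discarding it if $P$ has no interior in $\Pi$.

On the disc we have $|u|\lesssim\ell^{1+\alpha}$, so $|u|\le\tau/2$ for small $r_0$. Hence cells from different cubes are at least $\tau$ apart, and $\phi(P)$ contains the part of the graph in $Q\setminus S$. Therefore
$$\big\|\mu|_Q-\sigma_Q|_{\phi(P)}\big\|\le2\|\mu|_B-\sigma_Q\|+\mu(Q\cap S).$$
The balls $B$ have bounded overlap. By (23), the sum of the cells is within $O(\omega)$ of $\mu$.

There are $O((r_0\ell)^{-D})$ cells. Their densities are constants of size $O(r_0^{-D})$ by (15), their maps have bounded bi-Lipschitz and Hölder constants, and their separation is $\tau$. Thus the complexity is at most $r_0^{-C}$ and the error is at most $r_0^c$. This holds for every small dyadic $r_0$, so Hypothesis 3.2 follows after decreasing $\alpha$. □

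## C. Supplemental materials for Section 4

*Proof of Corollary 4.1.* By Theorem 3.3, Appendix B.1 applies. So $d(x)$ is an integer almost everywhere, and (13) and (14) give
$$m(n)=\mathbb E\,d(X)^{-1}+O(n^{-c}),\qquad\mathbb E\hat m^2=\frac k{k-1}\,\mathbb E\,d(X)^{-2}+O(n^{-c}).$$
Substitute these in Definition 2.1. □

*Proof of Corollary 4.2.* If all cells have dimension $d$, then $d(X)=d$ almost surely by Appendix B.1, and the preceding display gives both estimates.

Conversely, assume the estimates. Theorem 2.4 and its proof give $m_\infty=1/d$ and $W\to d^{-2}$. By (7), $W(N)\le I_k(N)m(N)^2\le d^{-2}+O(N^{-c})$. Dividing (2) by $n$ and summing over $n>N$ gives
$$k\sum_{n>N}\frac{V(n)}n\le O(N^{-c})+W(N)-d^{-2}\le O(N^{-c}).$$
By Lemma A.1(b), $V$ decays polynomially, and hence so does $J_k\le V$. Corollary 4.1 shows that $d(X)$ is almost surely constant. After a null set is removed from $Y$, all cells constructed in Appendix B.6 have this dimension. □
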